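\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,array,xcolor}
\usepackage[colorlinks=true,allcolors=blue!55!black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bigO}{\mathcal O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\clip}{\operatorname{clip}}

\title{Finite-Order Perturbation Theory for Scalable Hamiltonian Learning}
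\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Static single-qubit fields suffice to learn a geometrically local Hamiltonian at the Heisenberg limit, up to logarithmic factors. Shin, Lee, Marvian, and Tong proved this by extending the rigorous theory of prethermalization. We give a short, self-contained proof that does not use that theory. The field strength allowed by their theorem already exceeds the operator norm of all interactions near a measured qubit, so one truncated Schrieffer--Wolff rotation is enough. The resulting effective Hamiltonian has an exact local eigenoperator, whose frequency is a polynomial in the unknown coefficients, and an explicit iteration inverts these polynomials. For $n$ qubits in $d$ dimensions, we obtain accuracy $\eps$ and failure probability $\delta$ with field strength $\bigO(\log^d(1/\eps))$ and total evolution time $\bigO(\log^d(1/\eps)\log(n/\delta)/\eps)$. This recovers the full theorem and saves a factor of $\log(n/\delta)$.
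\end{abstract}

\tableofcontents

\section{Introduction}

This work concerns the task of estimating the couplings of a many-body quantum system by observing its dynamics. A protocol reaches the Heisenberg limit if accuracy $\eps$ costs total evolution time of order $1/\eps$, up to logarithms. For wide classes of Hamiltonians this cannot be done without control~\cite{DOS}, and so it matters how little control is enough.

Huang, Tong, Fang, and Su reached the Heisenberg limit with single-qubit pulses whose rate grows polynomially in $1/\eps$~\cite{HTFS}. Other protocols use multi-qubit operations to cancel part of the unknown Hamiltonian~\cite{DOS,BLMT}. Brahmachari, Zhu, Marvian, and Tong showed that static single-qubit fields suffice for a bounded number of qubits~\cite{BZMT}. Their field dominates the norm of the entire Hamiltonian, so that ordinary perturbation theory applies.

Shin, Lee, Marvian, and Tong then treated lattices of any size, with a field strength polylogarithmic in $1/\eps$~\cite{SLMT}. Since the Hamiltonian now has extensive norm, they built their analysis on the prethermalization recursion of Abanin, De Roeck, Ho, and Huveneers (ADHH)~\cite{ADHH}, continued analytically to non-Hermitian interactions. The distance between these two analyses raises a question:
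\begin{quote}
\textit{Can the many-body theorem also be proved by ordinary perturbation theory?}
\end{quote}
We show that it can. The only outside tools we need are Duhamel's formula and Hoeffding's inequality.

\subsection{Problem setup}\label{sec:setup}

Place one qubit at each of the $n$ sites of a box $\Lambda\subset\mathbb Z^d$, with the Manhattan distance. The Hamiltonian is
\begin{equation}\label{eq:H}
 H(\lambda)=\sum_{a\in\cA}\lambda_aP_a,\qquad \lambda\in[-1,1]^{\cA},
\end{equation}
where $\lambda$ is unknown and the $P_a$ are known, distinct, non-identity Pauli strings. The support $\Lambda_a$ of $P_a$ has at most $q$ sites and diameter at most $r_0$, a positive integer. Implicit constants depend only on $d,q,r_0$, and logarithms in asymptotic bounds are taken to be at least one.

An experiment prepares a product state, lets it evolve under $H(\lambda)$ plus a static field, and measures single-qubit Pauli operators. The total evolution time is the sum of the durations of all experiments. As in~\cite{SLMT}, classical operations on real numbers have unit cost. These include the exponential and argument functions used in frequency estimation.

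\subsection{Main result}

The precise version of the following statement is Theorem~\ref{thm:main}.

\begin{theorem}[Main result, informal]\label{thm:informal}
There is a threshold $\nu_{\min}=\bigO(\log^d(1/\eps))$ such that static single-qubit fields of any strength $\nu\ge\nu_{\min}$ allow one to find $\widehat\lambda$ with $\norm{\widehat\lambda-\lambda}_\infty\le\eps$, except with probability $\delta$. The protocol runs $\bigO(\log^{d+1}(1/\eps)\log(n/(\delta\eps)))$ non-adaptive experiments, of total duration
\[
 \bigO\bigl(\log^d(1/\eps)\log(n/\delta)/\eps\bigr).
\]
Its classical cost is polynomial in $n$, $1/\eps$, and $\log(1/\delta)$, uniformly in $\nu$.
\end{theorem}

Each bound is at least as strong as its counterpart in the main theorem of~\cite{SLMT} (Theorems 1.1 and 7.8 there). The fields, initial states, and measurements are of the kind specified in that theorem. We change the classical post-processing, and we choose the field axes deterministically. The random axes of~\cite{SLMT} work as well, by Remark~\ref{rem:random}.

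\begin{remark}[Preparation and measurement errors]
Our parameters keep the measured signal within $1/4$ of a pure tone, while Lemma~\ref{lem:frequency} tolerates $5/16$. The theorem therefore survives preparation and measurement errors that bias the signal by at most $1/16$.
\end{remark}

\subsection{Comparison with previous works}

The proof in~\cite{SLMT} is the only earlier proof of this theorem that we know of. Table~\ref{tab:comparison} shows what replaces each of its stages.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.15\linewidth}
 >{\raggedright\arraybackslash}p{.44\linewidth}
 >{\raggedright\arraybackslash}p{.34\linewidth}@{}}
\toprule
 & Shin et al.~\cite{SLMT} & This work\\
\midrule
Effective Hamiltonian & ADHH recursion in a sequence of weighted local norms, and its analytic continuation & One polynomial generator, bounded in operator norm\\
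Measured frequency & Physical, reference, and patch models compared by Cauchy estimates & One exact commutator identity\\
Parallelism & Factorization on a defect subspace and a bound on remote fields & Remote fields commute with the generator\\
Recovery & Least squares, with Gram matrix concentration and Hessian bounds & Explicit left inverse and one Lipschitz bound\\
\midrule
Field threshold & $\bigO(\log^d\frac1\eps+\log\frac1\eps\,[1+\log\log\frac1\eps]^3)$ & $\bigO(\log^d\frac1\eps)$\\
Evolution time & $\bigO(\eps^{-1}\log^d\frac1\eps\,\log^2\frac n\delta)$ & $\bigO(\eps^{-1}\log^d\frac1\eps\,\log\frac n\delta)$\\
Experiments & $\bigO(\log^{d+2}\frac1\eps\,\log^2\frac n\delta)$ & $\bigO(\log^{d+1}\frac1\eps\,\log\frac n{\delta\eps})$\\
\bottomrule
\end{tabular}
\caption{The two proofs and the resource bounds they give.}
\label{tab:comparison}
\end{table}

Many of our ingredients are borrowed. The half-strength defect and the Walsh structure of the strong-field limit come from~\cite{BZMT}. Confining the field to logarithmic balls, letting its strength grow with their volume, and probing separated balls together come from~\cite{SLMT}. That paper also uses cluster enumeration and a contracting iteration, and Haah, Kothari, and Tang earlier inverted a truncated cluster expansion to learn Hamiltonians~\cite{HKT}.

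Our rotation is the standard local Schrieffer--Wolff transformation~\cite{SW,DFFR,BDL} for an integer charge~\cite{MGY,LM}, estimated by the classical method of majorants. The same form of the recursion appears in~\cite[Eq.~(24)]{Guo}. Perturbation theory of logarithmic order is used for learning with pulsed control in~\cite{ST}. Local eigenoperators are known as dynamical symmetries~\cite{MBJ}, and the protection of a qubit by an integer charge appears in~\cite{EFKN}. Our left inverse is the inversion formula for Pauli classical shadows~\cite{HKP}, and our frequency estimator is robust phase estimation~\cite{Higgins,KLY}.

The contribution of this work is the argument of Theorem~\ref{thm:ramsey}, in which truncating the generator makes the rest of the lattice drop out exactly, together with the short recovery analysis that this permits.

\subsection{Outlook}

Our argument needs $\nu$ to exceed the number of terms in a ball of logarithmic radius. It therefore says nothing about fields of constant strength, which suffice for small systems~\cite{BZMT}. Nor does it replace the ADHH theory when one wants a conserved charge for an entire lattice. We have made no attempt to optimize the dependence on $d,q,r_0$.

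\section{Technical overview}

To probe a site $k$, we apply a strong field on the ball $B$ of radius $R=Kr_0$ around it, where $K=\bigO(\log(1/\eps))$. The field is $\nu N$ for an integer-valued operator $N$. The proof rests on three observations.

\paragraph{The perturbation is small in norm.}
The Schrieffer--Wolff generator of order $K$ is built from chains of at most $K$ overlapping terms that touch $B$. It is thus supported in the ball of radius $2R$ and commutes with everything outside that ball, including the fields used to probe other sites. Only $\bigO(R^d)$ terms remain, and $\nu$ dominates their total norm. The rotation turns the Hamiltonian into one that commutes with $N$, up to an error $\bigO(R^d2^{-K})$.

\paragraph{The effective signal is a pure tone.}
A term of this effective Hamiltonian either avoids $k$ or lies inside $B$. In the first case it commutes with the operator that raises $N$ from $0$ to $1$. In the second case it only shifts the frequency of that operator. The frequency is therefore a polynomial of degree at most $K$ in $\lambda$, and it has $2^{\bigO(K)}=\operatorname{poly}(1/\eps)$ monomials.

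\paragraph{The frequencies are nearly linear.}
Averaging over field axes inverts the linear part of these polynomials. The remaining part has Lipschitz constant $\bigO(1/\nu)$, so we can subtract it iteratively.

\section{Preliminaries}\label{sec:prelim}

This section constructs the effective Hamiltonian. Its two lemmas are proved in Appendix~\ref{app:normal}.

\subsection{Geometrically local Hamiltonians}

Let $B_r(k)$ be the set of sites within distance $r$ of $k$, and let $\zeta=\bigO(1)$ bound the number of terms acting on any one site. For an integer $p\ge1$, the number of terms that meet $B_{pr_0}(k)$ is at most
\begin{equation}
 h_p:=\zeta(2pr_0+1)^d.
\end{equation}

For a multi-index $\alpha\in\mathbb Z_{\ge0}^{\cA}$, write $x^\alpha=\prod_ax_a^{\alpha_a}$ and $|\alpha|=\sum_a\alpha_a$. The \emph{terms} of $\alpha$ are those $a$ with $\alpha_a>0$, and $\Lambda_\alpha$ is the union of their supports. We write $\alpha\subseteq\cT$ if all these terms lie in $\cT\subseteq\cA$. Two terms are adjacent if their supports meet. We call $\alpha$ \emph{connected} if its terms form a connected graph. Following a path in that graph gives
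\begin{equation}\label{eq:diam}
 \operatorname{diam}\Lambda_\alpha\le|\alpha|r_0\qquad\text{for connected }\alpha.
\end{equation}

\subsection{The effective Hamiltonian}

A \emph{frame} $\tau$ assigns to each site $j$ an operator $\tau_{j,z}\in\{\pm\sigma^x_j,\pm\sigma^y_j,\pm\sigma^z_j\}$. Let $\ket0_j$ be its $+1$ eigenvector. Choose a Pauli matrix $\tau_{j,x}$ that anticommutes with $\tau_{j,z}$, and set $\ket1_j=\tau_{j,x}\ket0_j$ and $\tau_{j,y}=i\tau_{j,z}\tau_{j,x}$. Then
\[
 Q_j:=\tfrac12(I-\tau_{j,z})=\ket1\!\bra1_j,\qquad
 \tau_{j,+}:=\tau_{j,x}+i\tau_{j,y}=2\ket1\!\bra0_j.
\]
Fix an integer $K\ge1$ and put $R=Kr_0$. Given a frame and a site $k$, let $B=B_R(k)$ and define the charge
\begin{equation}
 N=N_k:=Q_k+2\sum_{j\in B\setminus\{k\}}Q_j.
\end{equation}
We use the two usual averages over the flow of $N$:
\begin{equation}
 \av W:=\frac1{2\pi}\int_0^{2\pi}e^{i\theta N}We^{-i\theta N}d\theta,\qquad
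 \cS W:=\frac i{2\pi}\int_0^{2\pi}(\theta-\pi)e^{i\theta N}We^{-i\theta N}d\theta.
\end{equation}
Consider a matrix entry of $W$ that raises $N$ by the integer $m$. The first map keeps it only if $m=0$. The second deletes it if $m=0$ and divides it by $m$ otherwise. From this description and from the integrals,
\begin{equation}\label{eq:maps}
 [\av W,N]=0,\quad [\cS W,N]=\av W-W,\quad
 \norm{\av W}\le\norm W,\quad \norm{\cS W}\le\tfrac\pi2\norm W.
\end{equation}
Since $N$ is a sum of single-site operators on $B$, neither map enlarges supports, and $\cS W=0$ if $W$ is supported outside $B$. If $W$ is Hermitian, then $\av W$ is Hermitian and $\cS W$ is anti-Hermitian.

Now let $W=\sum_{|\alpha|\ge1}x^\alpha W_\alpha$ be a formal power series in commuting variables $(x_a)_{a\in\cA}$, with operator coefficients and no constant term. Both maps act on it coefficientwise. With $V=\sum_ax_aP_a$ and $\ad_A=[A,\,\cdot\,]$, define
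\begin{equation}\label{eq:Theta}
 \Theta(W):=V+\sum_{m\ge1}\frac1{m!}\ad_{\cS W}^m\Bigl(V+\frac{\av W-W}{m+1}\Bigr).
\end{equation}
Expanding $e^{\ad_{\cS W}}$ and substituting $[\cS W,N]=\av W-W$ gives
\begin{equation}\label{eq:conj}
 e^{\cS W}(N+V)e^{-\cS W}=N+\av W+\bigl(\Theta(W)-W\bigr).
\end{equation}
Each term of the sum in~\eqref{eq:Theta} has at least two factors without constant term. Hence the degree-$p$ part of $\Theta(W)$ involves only the parts of $W$ of degree below $p$, and the equation
\begin{equation}\label{eq:fixed}
 F=\Theta(F)
\end{equation}
has a unique formal solution $F=\sum_{|\alpha|\ge1}x^\alpha F_\alpha$. Its linear part is $V$. The coefficients $F_\alpha$ depend on $N$, but not on $\lambda$ or $\nu$.

\begin{lemma}[Locality]\label{lem:local}
Each $F_\alpha$ is Hermitian, is supported in $\Lambda_\alpha$, and vanishes unless $\alpha$ is connected.
\end{lemma}

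\begin{lemma}[Normal form]\label{lem:normal}
Let $h\ge1$, and let $\cT\subseteq\cA$ have at most $h$ elements.
\begin{enumerate}
\item[(i)] For every $p\ge1$, we have $\sum_{\alpha\subseteq\cT,\,|\alpha|=p}\norm{F_\alpha}\le\frac2{25}(25h)^p$.
\item[(ii)] Let $\nu\ge50h$, and put
\[
 A=\sum_{\alpha\subseteq\cT,\,|\alpha|\le K}\nu^{-|\alpha|}\lambda^\alpha\,\cS F_\alpha,\qquad
 D=\sum_{\alpha\subseteq\cT,\,|\alpha|\le K}\nu^{1-|\alpha|}\lambda^\alpha\av{F_\alpha}.
\]
Then $\norm A\le\pi h/\nu$, and
\[
 e^A\Bigl(\nu N+\sum_{a\in\cT}\lambda_aP_a\Bigr)e^{-A}=\nu N+D+E,\qquad \norm E\le2h\,2^{-K}.
\]
\end{enumerate}
\end{lemma}

\section{Experiment}\label{sec:experiment}

We analyze the parallel experiment of~\cite{SLMT} directly. A \emph{batch} is a set $\cD$ of sites, called defects, whose pairwise distances exceed $3R$. Given a batch and a frame, apply the static field $-\nu H_{\rm ctrl}$, where
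\begin{equation}\label{eq:control}
 H_{\rm ctrl}=\sum_{k\in\cD}\Bigl(\frac12\tau_{k,z}+\sum_{j\in B_R(k)\setminus\{k\}}\tau_{j,z}\Bigr).
\end{equation}
Up to a scalar, the total Hamiltonian is $G=H(\lambda)+\nu\sum_{k\in\cD}N_k$. Prepare the product state $\ket\Psi$ in which each defect is in $(\ket0+\ket1)/\sqrt2$ and every other qubit is in $\ket0$. After time $t$, measure $\tau_{k,x}$ at all defects, or $\tau_{k,y}$ at all defects. The two expectations at $k$ are the real and imaginary parts of the Ramsey signal
\begin{equation}
 S_{k,\tau}(t):=\bra\Psi e^{iGt}\tau_{k,+}e^{-iGt}\ket\Psi.
\end{equation}

\subsection{Local Ramsey signal}

Fix $k$ and $\tau$, and let $F$ solve~\eqref{eq:fixed} for the charge $N=N_k$. Let $\ket{\Phi_0}$ be the all-zero state on $\Lambda$, and let $\ket{\Phi_1}=\tau_{k,x}\ket{\Phi_0}$. Define a real polynomial $\omega_{k,\tau}$ by
\begin{equation}\label{eq:omega}
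 c_\alpha:=\bra{\Phi_1}F_\alpha\ket{\Phi_1}-\bra{\Phi_0}F_\alpha\ket{\Phi_0},\qquad
 \omega_{k,\tau}(\mu):=\sum_{1\le|\alpha|\le K}\nu^{1-|\alpha|}c_\alpha\mu^\alpha.
\end{equation}
By Lemma~\ref{lem:local}, $c_\alpha=0$ unless $\alpha$ is connected and $k\in\Lambda_\alpha$.

\begin{theorem}[Single-frequency approximation]\label{thm:ramsey}
Let $h=h_{2K}$ and $\nu\ge50h$. For every batch $\cD$, frame $\tau$, defect $k\in\cD$, and time $t$,
\begin{equation}\label{eq:ramsey}
 \bigl|S_{k,\tau}(t)-e^{i[\nu+\omega_{k,\tau}(\lambda)]t}\bigr|\le\frac{8\pi h}\nu+8h\,2^{-K}|t|.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: the rotation commutes with the exterior.}
Let $\cT$ be the set of terms that meet $B_{2R}(k)$, so that $|\cT|\le h$. Write
\[
 G=\nu N+\sum_{a\in\cT}\lambda_aP_a+G_{\rm out}.
\]
The operator $G_{\rm out}$ consists of the remaining terms and the fields around the other defects. Since those defects are farther than $3R$ from $k$, it is supported outside $B_{2R}(k)$.

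Take $A,D,E$ from Lemma~\ref{lem:normal}(ii). By Lemma~\ref{lem:local}, $A$ is anti-Hermitian and $D$ is Hermitian. If $\cS F_\alpha\ne0$, then $\alpha$ is connected and $\Lambda_\alpha$ meets $B$. For $|\alpha|\le K$, Eq.~\eqref{eq:diam} then places $\Lambda_\alpha$ inside $B_{2R}(k)$. Thus $[A,G_{\rm out}]=0$, and
\[
 e^AGe^{-A}=G_0+E,\qquad G_0:=\nu N+D+G_{\rm out}.
\]
We have $\norm{e^{\pm A}-I}\le\norm A$, and Duhamel's formula gives $\norm{e^{-i(G_0+E)t}-e^{-iG_0t}}\le|t|\norm E$. Therefore
\[
 \norm{e^{-iGt}-e^{-iG_0t}}\le2\norm A+|t|\norm E\le2\pi h/\nu+2h\,2^{-K}|t|.
\]
As $\norm{\tau_{k,+}}=2$, replacing $G$ by $G_0$ changes the signal by at most four times this amount. That is the right-hand side of~\eqref{eq:ramsey}.

\smallskip\noindent
\textbf{Step 2: $G_0$ has an exact eigenoperator.}
For $b=0,1$, the projector onto the eigenspace $N=b$ is
\[
 \Pi_b=\ket b\!\bra b_k\otimes\ket{0\cdots0}\!\bra{0\cdots0}_{B\setminus\{k\}}\otimes I_{\Lambda\setminus B}.
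\]
Set $O:=\tau_{k,+}\Pi_0=\Pi_1\tau_{k,+}$. Then $[N,O]=O$ and $[G_{\rm out},O]=0$. We claim that
\begin{equation}\label{eq:key}
 [\av{F_\alpha},O]=c_\alpha O\qquad\text{for every connected $\alpha$ with }|\alpha|\le K.
\end{equation}
The operator $\av{F_\alpha}$ commutes with $N$, and hence with $\Pi_0$ and $\Pi_1$. If $k\notin\Lambda_\alpha$, it also commutes with $\tau_{k,+}$, and both sides of~\eqref{eq:key} vanish. If $k\in\Lambda_\alpha$, then $\Lambda_\alpha\subseteq B$ by~\eqref{eq:diam}. On the qubits of $B$ each $\Pi_b$ has rank one, so
\[
 \av{F_\alpha}\Pi_b=\Pi_b\av{F_\alpha}=\bra{\Phi_b}F_\alpha\ket{\Phi_b}\,\Pi_b.
\]
Since $O=\Pi_1O\Pi_0$, this proves~\eqref{eq:key}.

Every $\alpha$ that contributes to $\omega_{k,\tau}$ has $\Lambda_\alpha\subseteq B$, and so it occurs in the sum defining $D$. Summing~\eqref{eq:key} yields
\[
 [G_0,O]=\bigl(\nu+\omega_{k,\tau}(\lambda)\bigr)O.
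\]
The state $\ket\Psi$ lies in the range of $\Pi_0+\Pi_1$, and it stays there under $G_0$ because $[G_0,N]=0$. On that range $\tau_{k,+}$ acts as $O$. The signal generated by $G_0$ is therefore
\[
 \bra\Psi e^{iG_0t}Oe^{-iG_0t}\ket\Psi
 =e^{i[\nu+\omega_{k,\tau}(\lambda)]t}\bra\Psi\tau_{k,+}\ket\Psi
 =e^{i[\nu+\omega_{k,\tau}(\lambda)]t}.\qedhere
\]
\end{proof}

\subsection{Robust frequency estimation}

A signal within a small constant of a pure tone determines the frequency at the Heisenberg limit. We use the following form of robust phase estimation~\cite{Higgins,KLY}, and include its proof in Appendix~\ref{app:frequency}.

\begin{lemma}[Frequency estimation]\label{lem:frequency}
Let $\Omega\ge1$ be a constant, and let $\eps,\delta'\in(0,1)$. Suppose that $\nu$ is known, that $|\omega|\le\Omega$, and that $|S(t)-e^{i(\nu+\omega)t}|\le5/16$ for $0\le t\le4/\eps$. Suppose also that each experiment of duration $t$ returns an independent $\pm1$ sample whose mean is, at our choice, $\operatorname{Re}S(t)$ or $\operatorname{Im}S(t)$. Then $\omega$ can be estimated to within $\eps/2$, with probability at least $1-\delta'$, from $\bigO(\log(1/\eps)\log(1/(\delta'\eps)))$ experiments of total duration $\bigO(\log(1/\delta')/\eps)$. The schedule of experiments depends only on $\Omega,\eps,\delta'$.
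\end{lemma}

\section{Recovering coefficients by iteration}\label{sec:recovery}

We now invert the forward map $\mu\mapsto\omega(\mu)=(\omega_{k,\tau}(\mu))_{k,\tau}$. Split it as
\begin{equation}
 \omega(\mu)=X\mu+\cR(\mu),
\end{equation}
where $X$ is linear and $\cR$ collects the monomials of degree at least two. The results of this section are proved in Appendix~\ref{app:recovery}.

\subsection{Zeroth-order forward map and its inverse}

Put $\chi_a(\tau):=\bra{\Phi_0}P_a\ket{\Phi_0}\in\{0,\pm1\}$. A single-qubit Pauli matrix is traceless, so it has opposite expectations in $\ket0$ and $\ket1$. Since the linear part of $F$ is $V$, we obtain
\begin{equation}\label{eq:X}
 (X\mu)_{k,\tau}=-2\sum_{b:\,k\in\Lambda_b}\chi_b(\tau)\mu_b.
\end{equation}
Let $\cF$ be the set of all frames on $\mathbb Z^d$ that have period $2r_0+1$ in each coordinate. Its size $6^{(2r_0+1)^d}$ is a constant. From now on $(k,\tau)$ ranges over $\Lambda\times\cF$, and $\bbE_\tau$ denotes the uniform average over $\cF$. Choose a site $k(a)\in\Lambda_a$ for each term, and define
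\begin{equation}\label{eq:Y}
 (Yy)_a:=-\tfrac12\,3^{|\Lambda_a|}\;\bbE_\tau\bigl[\chi_a(\tau)\,y_{k(a),\tau}\bigr].
\end{equation}

\begin{lemma}[Left inverse]\label{lem:inverse}
We have $YX=I$, and $\norm{Yy}_\infty\le\frac12\norm y_\infty$ for every $y$.
\end{lemma}

\subsection{Solving the nonlinear problem}

Since $h_p$ is a polynomial in $p$, the constant $C_1:=\sum_{p\ge2}p\,(25h_p)^2\,2^{2-p}$ is finite.

\begin{lemma}[Finite-field correction]\label{lem:lipschitz}
If $\nu\ge\max\{50h_K,C_1\}$, then for all $\mu,\mu'\in[-1,1]^{\cA}$,
\[
 \norm{\cR(\mu)-\cR(\mu')}_\infty\le\norm{\mu-\mu'}_\infty.
\]
In particular, $\norm{\omega(\lambda)}_\infty\le2\zeta+1$.
\end{lemma}

Let $\clip$ project each coordinate onto $[-1,1]$. Given frequency estimates $y$, we iterate
\begin{equation}\label{eq:iteration}
 \mu^{(0)}=0,\qquad \mu^{(s+1)}=\clip\bigl(Y\bigl(y-\cR(\mu^{(s)})\bigr)\bigr).
\end{equation}

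\begin{theorem}[Stability and convergence]\label{thm:recovery}
If $\nu\ge\max\{50h_K,C_1\}$ and $\norm{y-\omega(\lambda)}_\infty\le\eta$, then $\norm{\mu^{(s)}-\lambda}_\infty\le\eta+2^{-s}$ for every $s\ge0$.
\end{theorem}

\section{Parallelization and final complexity}

Theorem~\ref{thm:ramsey} already handles all defects of a batch at once. It remains to cover the lattice by batches and to choose the parameters.

\begin{theorem}[Learning a geometrically local Hamiltonian]\label{thm:main}
Let $H(\lambda)$ be as in Section~\ref{sec:setup}, and let $\eps,\delta\in(0,1)$. There is $\nu_{\min}=\bigO(\log^d(1/\eps))$ such that, for every $\nu\ge\nu_{\min}$, the experiments of Section~\ref{sec:experiment} yield an estimate $\widehat\lambda$ with $\norm{\widehat\lambda-\lambda}_\infty\le\eps$ with probability at least $1-\delta$. The protocol uses
\begin{enumerate}
\item[(i)] total evolution time $\bigO(\log^d(1/\eps)\log(n/\delta)/\eps)$;
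\item[(ii)] $\bigO(\log^{d+1}(1/\eps)\log(n/(\delta\eps)))$ independent non-adaptive experiments;
\item[(iii)] $\operatorname{poly}(n,1/\eps,\log(1/\delta))$ classical operations, uniformly in $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be the least positive integer with $2^K\ge256h_{2K}/\eps$. Since $h_{2K}$ is a polynomial of degree $d$ in $K$, we have $K=\bigO(\log(1/\eps))$ and
\[
 \nu_{\min}:=\max\{256h_{2K},C_1\}=\bigO(\log^d(1/\eps)).
\]
For $\nu\ge\nu_{\min}$ and $0\le t\le4/\eps$, each term on the right of~\eqref{eq:ramsey} is at most $1/8$. By Lemma~\ref{lem:lipschitz}, every signal $S_{k,\tau}$ then satisfies the hypotheses of Lemma~\ref{lem:frequency} with $\Omega=2\zeta+1$.

Group the sites by their coordinates modulo $3R+1$. This partitions $\Lambda$ into at most $(3R+1)^d=\bigO(\log^d(1/\eps))$ batches. For each batch and each $\tau\in\cF$, run the schedule of Lemma~\ref{lem:frequency} with $\delta'=\delta/(n|\cF|)$. Each run supplies a sample at every defect of the batch. Multiplying the cost of one schedule by the number of batches and frames gives (i) and (ii).

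By a union bound over $\Lambda\times\cF$, which needs no independence between defects, the frequency estimates satisfy $\norm{y-\omega(\lambda)}_\infty\le\eps/2$ with probability at least $1-\delta$. Output $\widehat\lambda=\mu^{(s)}$ with $s=\lceil\log_2(2/\eps)\rceil$. Theorem~\ref{thm:recovery} then gives $\norm{\widehat\lambda-\lambda}_\infty\le\eps$.

By Proposition~\ref{prop:classical}, each of the $n|\cF|$ polynomials $\omega_{k,\tau}$ can be written down and evaluated in $2^{\bigO(K)}=\operatorname{poly}(1/\eps)$ operations. The iteration evaluates each of them $s$ times, applying $Y$ costs $\bigO(n)$, and frequency estimation takes time linear in the number of samples. This proves (iii).
\end{proof}

\begin{remark}[Random axes]\label{rem:random}
Suppose that, as in~\cite{SLMT}, each batch is run instead with $m$ independent uniformly random frames, and take $m=\lceil|\cF|\ln(2n|\cF|/\delta)\rceil$. Except with probability $n|\cF|e^{-m/|\cF|}\le\delta/2$, every pair $(k,\tau)\in\Lambda\times\cF$ has a frame drawn for the batch of $k$ that agrees with $\tau$ on $B_{r_0}(k)$. Use that frame for the entry $(k,\tau)$ of $\omega$ and $y$. This leaves $X$ unchanged, and our bounds on the signal and on $\cR$ are proved for arbitrary frames. After halving $\delta'$, the proof goes through with an extra factor $\bigO(\log(n/\delta))$ in (i) and (ii). These costs are still within the bounds of~\cite{SLMT}.
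\end{remark}

\section*{Statement on the Use of Artificial Intelligence}
The arguments and text of this paper were produced by an AI system. They have not been independently refereed.

\appendix

\section{Proof of the normal form (Section~\ref{sec:prelim})}\label{app:normal}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We use induction on $|\alpha|$. The coefficients of degree one are the $P_a$. For $|\alpha|\ge2$, Eqs.~\eqref{eq:Theta} and~\eqref{eq:fixed} express $F_\alpha$ as a real linear combination of nested commutators
\[
 [\cS F_{\beta_m},[\cdots,[\cS F_{\beta_1},W]\cdots]],\qquad
 W\in\{F_{\beta_0},\av{F_{\beta_0}}\},\qquad \beta_0+\dots+\beta_m=\alpha,
\]
where $1\le|\beta_i|<|\alpha|$. The commutator of an anti-Hermitian and a Hermitian operator is Hermitian, and it is supported in the union of their supports. This gives the first two claims. If the nested commutator is nonzero, then each $\beta_i$ is connected, and for $i\ge1$ the set $\Lambda_{\beta_i}$ meets $\Lambda_{\beta_0+\dots+\beta_{i-1}}$. Hence $\alpha$ is connected.
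\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Set $x_a=0$ for $a\notin\cT$ throughout. This substitution preserves~\eqref{eq:conj} and~\eqref{eq:fixed}. The norm
\[
 \norm W_*:=\sum_\alpha(25h)^{-|\alpha|}\norm{W_\alpha}
\]
is submultiplicative, and $\norm V_*\le1/25$. Suppose that $\norm W_*\le2/25$. By~\eqref{eq:maps}, the map $\ad_{\cS W}$ has norm at most $2\pi/25$, and the series in parentheses in~\eqref{eq:Theta} has norm at most $3/25$. Since $e^{2\pi/25}<4/3$,
\begin{equation}\label{eq:ball}
 \norm{\Theta(W)}_*\le\frac1{25}+\frac3{25}\bigl(e^{2\pi/25}-1\bigr)\le\frac2{25}.
\end{equation}
Let a subscript $\le p$ denote truncation to degree at most $p$, which cannot increase the norm. The observation preceding~\eqref{eq:fixed} gives
\begin{equation}\label{eq:recursion}
 F_{\le0}=0,\qquad F_{\le p+1}=\Theta(F_{\le p})_{\le p+1}.
\end{equation}
By~\eqref{eq:ball} and induction, both $F_{\le p}$ and $\Theta(F_{\le p})$ have norm at most $2/25$ for every $p$. This proves (i).

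For (ii), take $W=F_{\le K}$ in~\eqref{eq:conj}, evaluate at $x_a=\lambda_a/\nu$ for $a\in\cT$, and multiply by $\nu$. All series converge absolutely at this point, because $u:=25h/\nu\le1/2$. We obtain the stated identity, with $E$ equal to $\nu$ times the value of $\Theta(W)-W$. By~\eqref{eq:recursion}, that series is the part of $\Theta(W)$ of degree above $K$, so its norm is at most $2/25$. A series $U$ with no terms of degree below $p$ evaluates to an operator of norm at most $u^p\norm U_*$. Hence
\[
 \norm A\le\frac\pi2\cdot\frac2{25}\,u=\frac{\pi h}\nu,\qquad
 \norm E\le\frac{2\nu}{25}\,u^{K+1}=2hu^K\le2h\,2^{-K}.\qedhere
\]
\end{proof}

\section{Proof of frequency estimation (Section~\ref{sec:experiment})}\label{app:frequency}

\begin{proof}[Proof of Lemma~\ref{lem:frequency}]
Let $L=\lceil\log_2(2\Omega/\eps)\rceil$ and $t_j=2^j/\Omega$ for $0\le j\le L$, so that $2/\eps\le t_L\le4/\eps$. Estimate each of the real and imaginary parts of $S(t_j)$ by the mean of
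\[
 m_j=\bigl\lceil128\bigl(\ln(8/\delta')+L-j\bigr)\bigr\rceil
\]
samples. The sums $2\sum_jm_j$ and $2\sum_jm_jt_j$ obey the stated bounds. By Hoeffding's inequality, all the means are accurate to $1/8$, except with probability $\sum_j4e^{-m_j/128}\le\delta'$. On that event, multiplying the estimate of $S(t_j)$ by $e^{-i\nu t_j}$ gives a number $z_j$ with
\[
 |z_j-e^{i\omega t_j}|\le5/16+\sqrt2/8<1/2.
\]
Thus $z_j=|z_j|e^{i(\omega t_j+\gamma_j)}$ with $|\gamma_j|\le\pi/6$. Using the principal argument, define
\[
 w_{-1}=0,\qquad w_j=w_{j-1}+t_j^{-1}\operatorname{Arg}\bigl(z_je^{-iw_{j-1}t_j}\bigr).
\]
Suppose that $|\omega-w_{j-1}|t_j\le\pi/3$, which holds for $j=0$. Then the argument above equals $(\omega-w_{j-1})t_j+\gamma_j$, so $|w_j-\omega|t_j=|\gamma_j|\le\pi/6$. Since $t_{j+1}=2t_j$, the supposition holds for $j+1$. By induction, $|w_L-\omega|\le\pi/(6t_L)\le\eps/2$.
\end{proof}

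\section{Proof of coefficient recovery (Section~\ref{sec:recovery})}\label{app:recovery}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Let $P_a$ and $P_b$ both act on a site $k$. Their supports lie in $B_{r_0}(k)$, whose sites are distinct modulo $2r_0+1$. Under $\bbE_\tau$, the axes $\tau_{j,z}$ on this ball are therefore independent and uniform. At one site, the expectations of $\sigma^x,\sigma^y,\sigma^z$ in $\ket0$ have mean zero and mean square $1/3$, and the product of any two of them vanishes. Multiplying over sites gives
\[
 \bbE_\tau[\chi_a\chi_b]=\begin{cases}3^{-|\Lambda_a|},&a=b,\\0,&a\ne b.\end{cases}
\]
Substituting~\eqref{eq:X} into~\eqref{eq:Y} now yields $YX=I$. The norm bound follows from $\bbE_\tau|\chi_a|=\bbE_\tau\chi_a^2=3^{-|\Lambda_a|}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lipschitz}]
Fix a site $k$ and any frame $\tau$. If $|\alpha|=p$ and $c_\alpha\ne0$, then $\Lambda_\alpha\subseteq B_{pr_0}(k)$ by~\eqref{eq:diam}. Apply Lemma~\ref{lem:normal}(i) to the at most $h_p$ terms in that ball. Since $|c_\alpha|\le2\norm{F_\alpha}$, we get $\sum_{|\alpha|=p}|c_\alpha|\le(25h_p)^p$. On $[-1,1]^{\cA}$, a monomial of degree $p$ is $p$-Lipschitz for the $\ell^\infty$ norm. The Lipschitz constant of $\cR_{k,\tau}$ is therefore at most
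\[
 \sum_{p=2}^Kp\,\nu^{1-p}(25h_p)^p
 =\frac1\nu\sum_{p=2}^Kp\,(25h_p)^2\Bigl(\frac{25h_p}\nu\Bigr)^{p-2}
 \le\frac{C_1}\nu\le1.
\]
The bound on $\omega(\lambda)$ follows from $\cR(0)=0$ and~\eqref{eq:X}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
By Lemma~\ref{lem:inverse}, $\lambda=Y(\omega(\lambda)-\cR(\lambda))$. Clipping fixes $\lambda$ and does not increase $\ell^\infty$ distances. Lemmas~\ref{lem:inverse} and~\ref{lem:lipschitz} thus give
\[
 \norm{\mu^{(s+1)}-\lambda}_\infty
 \le\tfrac12\norm{y-\omega(\lambda)+\cR(\lambda)-\cR(\mu^{(s)})}_\infty
 \le\tfrac12\eta+\tfrac12\norm{\mu^{(s)}-\lambda}_\infty.
\]
The claim follows by induction from $\norm{\mu^{(0)}-\lambda}_\infty\le1$.
\end{proof}

\section{Efficient classical evaluation}

\begin{proposition}\label{prop:classical}
For each site $k$ and frame $\tau$, the nonzero coefficients $c_\alpha$ with $|\alpha|\le K$ can be listed in $2^{\bigO(K)}$ operations. The computation does not involve $\nu$.
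\end{proposition}

\begin{proof}
The terms of such an $\alpha$ form a connected set $\cT$ of size at most $K$, and one of them acts on $k$. Traversing a spanning tree, and then staying put, shows that $\cT$ is the set of terms visited by a walk of $2K$ steps from that term. Each term meets at most $q\zeta$ terms, itself included. We can therefore list all candidate sets $\cT$ by enumerating at most $\zeta(q\zeta)^{2K}$ walks and keeping those that visit at most $K$ terms.

For each candidate $\cT$, set the variables outside $\cT$ to zero and run $K$ steps of~\eqref{eq:recursion}, discarding all degrees above $K$. This takes $\bigO(K^2)$ sums and products of polynomials. Each polynomial has at most $\binom{2K}K\le4^K$ coefficients, and each coefficient is a matrix on at most $qK$ qubits. In the product basis of the frame, $\av{\,\cdot\,}$ and $\cS$ only rescale the entries of these matrices. Thus $2^{\bigO(K)}$ operations give $F_\alpha$ for every $\alpha\subseteq\cT$ with $|\alpha|\le K$, and $c_\alpha$ is a difference of two diagonal entries. Finally, sort the resulting list to remove repeated multi-indices.
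\end{proof}

\end{document}
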